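\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ran}{range}

\begin{document}
\title{\LARGE\bf A direct algorithm of optimal order for input-constrained MPC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
To certify the execution time of input-constrained model predictive control (MPC), one needs a solver for box-constrained quadratic programs whose work is known before the data are. The direct algorithm of Wu and Braatz solves about $1.707\sqrt n\log(2n/\epsilon)$ linear systems, where $n$ is the dimension and $\epsilon$ the tolerance. Later certified solvers have counts of the same order. We meet the same stopping rule with exactly
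$\lceil\sqrt n(\log\frac1\epsilon+\min\{\log 2n,24\})\rceil+1$
linear systems, for all data. This count is smaller for every $n\ge2$, and at constant tolerance it is $O(\sqrt n)$ rather than $\Theta(\sqrt n\log n)$. We also prove that every deterministic algorithm that accesses the Hessian through linear systems needs $\Omega(\min\{n,\sqrt n\log(1+1/\epsilon)\})$ of them. The best data-independent count is thus determined up to an absolute constant, jointly in $n$ and $\epsilon$. Finally, a variant uses a single $n\times n$ Cholesky factorization and, at constant tolerance, $(\frac13+o(1))n^3$ floating-point operations in total.
\end{abstract}

\section{Introduction}
A model predictive controller with bounded inputs must solve a box-constrained quadratic program (Box-QP) between two sampling instants. When the model is relinearized or adapted online, the Hessian changes too. An execution-time certificate must then hold for all data of the given dimension.

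Wu and Braatz \cite{WB} obtained such a certificate from a feasible interior-point method (IPM). Their main theorem states that the method reaches the tolerance $\epsilon$ in dimension $n$ after
\begin{equation}\label{eq:WB}
\mathcal N_{\rm WB}=\left\lceil\frac{\log(2n/\epsilon)}{-2\log\frac{\sqrt{2n}}{\sqrt{2n}+\sqrt2-1}}\right\rceil+1
\end{equation}
iterations, each of which solves one linear system. They call the method \emph{direct}, by analogy with Cholesky factorization. Since $\log(1+a)\le a$,
\begin{equation}\label{eq:WBlow}
\mathcal N_{\rm WB}\ge\big(1+\tfrac1{\sqrt2}\big)\sqrt n\log(2n/\epsilon)+1.
\end{equation}
At the constant tolerance used in MPC, this is of order $\sqrt n\log n$, and the number of floating-point operations (flops) is of order $n^{3.5}\log n$.

This note answers two questions. What is the smallest order of a data-independent iteration count? How close can the total cost come to that of one Cholesky factorization?

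\subsection{Related work}
Later certified solvers retain the order $\sqrt n\log(n/\epsilon)$. The leading constant is about $2.41$ for the general QP solver of \cite{EIQP}. It is about $3.01$ for the predictor--corrector method of \cite{PC,Koop}, which solves two systems per iteration. Rank-one updates lower the flop count to $O(n^3\log(n/\epsilon))$ \cite{Cubic}, but not the order of the iteration count.

For linear programs, the $\widetilde O(\sqrt{\rm rank})$ iteration bound of \cite{LS} offers no gain when the rank is proportional to the number of constraints, as it is for a box. Fast matrix multiplication gives subcubic running times \cite{CLS,JKZ}. Our flop bounds, like those of \cite{WB,Cubic}, concern classical linear algebra and do not compete with these exponents. The randomized method of Jiang, Kyng, and Z\"ocklein \cite{JKZ} is related to ours. It forms one full inverse for each constant-factor reduction of the gap, and it uses an $\ell_1$ bound on the relative change of the variables, which is also found in \cite{VY}. We use that bound in \eqref{eq:cross}.

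The exponent $1/3$ in our first stage comes from balancing ordinary steps against steps spent on a few exceptional constraints. This idea goes back to width reduction \cite{CKMST}. For $\ell_\infty$ regression with relative error $\delta$, related methods solve $\widetilde O(n^{1/3}\delta^{-2/3})$ systems \cite{Ball}; see also \cite{EV}, and \cite{KOS} for matrix games. The stopping rule of \cite{WB} corresponds to $\delta$ of order $\epsilon/\sqrt n$, where that rate is worse than \eqref{eq:WB}.

We build on Darvay's search direction \cite{Darvay}, target following \cite{JRTV}, and Peaceman--Rachford splitting \cite{LM} with averaging \cite{DY}. Splitting has been used inside an IPM in \cite{ABIP}. Known lower bounds concern restricted families of IPMs \cite{TY,DNT} or matrix--vector products \cite{DEM}. Ours uses a resisting oracle in the sense of \cite{NY} and places no restriction on the iterates.

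\subsection{Contribution}
For $n\ge2$, $0<\epsilon\le1$, and the stopping rule of \cite{WB}, we prove three results.
\begin{itemize}
\item[1)] \emph{A count of smaller order} (Theorem~\ref{thm:main}). The rule is met after exactly
\begin{equation}\label{eq:N}
\mathcal N=\Big\lceil\sqrt n\Big(\log\frac1\epsilon+\min\{\log 2n,24\}\Big)\Big\rceil+1
\end{equation}
iterations. The new ingredient is a splitting phase that finds the few constraints with large multipliers by a ratio test and enforces them separately.
\item[2)] \emph{A matching lower bound} (Theorem~\ref{thm:lower}). The optimal deterministic number of linear systems is $\Theta(\min\{n,\sqrt n\log(1+1/\epsilon)\})$, with no logarithmic gap between the two bounds.
\item[3)] \emph{One factorization} (Theorem~\ref{thm:flops}). The rule can be met in $\frac13n^3+O(n^{19/7}\epsilon^{-1}\log(n/\epsilon))$ flops.
\end{itemize}
As in \cite{WB}, arithmetic is exact and a square root is one operation. The improvements in order are asymptotic. At the dimensions of embedded MPC, the gain is a factor of about $1.7$.

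\subsection{Notation}
Products, quotients, square roots, and inequalities of vectors are componentwise. The all-ones vector is $e$, the $j$th unit vector is $e_j$, and $\col(\cdot,\cdot)$ stacks two vectors. The norm $\|\cdot\|$ is Euclidean and logarithms are natural. Constants hidden in $O$, $\Omega$, and $\Theta$ are absolute unless $\epsilon$ is declared fixed.

\section{Input-constrained MPC}
After the states are eliminated, the controller minimizes $\frac12u^\top Wu+c^\top u$ over $u_{\min}\le u\le u_{\max}$, where $u_{\min}<u_{\max}$. Let $u_c$ be the center of this box and $D=\frac12\diag(u_{\max}-u_{\min})$. The substitution $u=u_c+Dz$ gives
\begin{equation}\label{eq:QP}
f^*=\min_{-e\le z\le e}f(z),\qquad f(z)=\tfrac12z^\top Hz+h^\top z,
\end{equation}
with $H=DWD$ and $h=D(Wu_c+c)$. Our algorithms only need $H=H^\top\succeq0$. If $h=0$, then $z=0$ is optimal. Otherwise we divide $f$ by $\|h\|_\infty$, so from now on $\|h\|_\infty=1$.

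\section{Feasible IPM with splitting phases}
A \emph{point} is a triple $x=(z,\gamma,\theta)\in\mathbb R^{3n}$, where $\gamma$ and $\theta$ are the multipliers of the upper and lower bounds. To a point we attach
\begin{gather*}
\phi=e-z,\quad\psi=e+z,\quad y=\gamma-\theta,\\
v=\col(\gamma,\theta),\quad s=\col(\phi,\psi),\\
\gap(x)=v^\top s=y^\top\phi+2e^\top\theta.
\end{gather*}
Accents and superscripts on $x$ carry over to these vectors. Let
\[
\mathcal A=\{x:Hz+h+y=0\},\quad
\mathcal F^0=\{x\in\mathcal A:v,s>0\}.
\]
For $x\in\mathcal F^0$, put $\beta=\sqrt{vs}$; weak duality gives $f(z)-f^*\le\gap(x)$. The Karush--Kuhn--Tucker conditions provide $x^*\in\mathcal A$ with $v^*,s^*\ge0$ and $\gap(x^*)=0$. We use three elementary facts.
\begin{itemize}
\item[(F1)] On $\mathcal A$, $\gap(x)=z^\top Hz+h^\top z+e^\top(\gamma+\theta)$, which is convex.
\item[(F2)] Any two points satisfy $(v-v')^\top(s-s')=(y-y')^\top(\phi-\phi')$. If both are in $\mathcal A$, this equals $(z-z')^\top H(z-z')\ge0$.
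\item[(F3)] If $a_k,b_k>0$, $a_kb_k\ge\nu$, and $\omega_k\ge0$, then $(\sum\omega_ka_k)(\sum\omega_kb_k)\ge\nu(\sum\omega_k)^2$ by Cauchy--Schwarz.
\end{itemize}

In \cite{WB}, the normalized objective is multiplied by $2/\sqrt{n+1}$ and the gap of the scaled problem is brought below $\epsilon$. In our units this stopping rule is
\begin{equation}\label{eq:stop}
x\in\mathcal F^0,\qquad\gap(x)\le\tfrac12\epsilon\sqrt{n+1}.
\end{equation}
We count one \emph{iteration} for every solution of an $n\times n$ system whose matrix is $H$ plus a positive diagonal matrix. A new right-hand side counts as an iteration even when a factorization is reused. All other work will be $o(n^2)$ flops per iteration in Algorithm~\ref{alg:main}.

\subsection{Strictly feasible initial point}
We use the initial point of \cite{WB} with a free parameter $\kappa>\frac12$:
\[
x^0(\kappa)=\big(0,\ \kappa e-\tfrac12h,\ \kappa e+\tfrac12h\big)\in\mathcal F^0.
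\]
For $0<\mu\le1$ and $G>0$, define the wide neighborhood
\[
\mathcal W(\mu,G)=\{x\in\mathcal F^0:vs\ge\mu e,\ s\ge\mu e,\ \gap(x)\le G\}.
\]
Then $x^0(\frac32)\in\mathcal W(1,3n)$.

\subsection{Algorithm description}
The \emph{full-Newton step with target} $t\in\mathbb R^{2n}$ adds to $x\in\mathcal F^0$ the solution of
\begin{equation}\label{eq:newton}
\begin{gathered}
H\Delta z+\Delta\gamma-\Delta\theta=0,\quad
\Delta s=\col(-\Delta z,\Delta z),\\
\sqrt{s/v}\,\Delta v+\sqrt{v/s}\,\Delta s=2(t-\beta).
\end{gathered}
\end{equation}
Eliminating $\Delta v$ leaves one system with matrix $H+\diag(\gamma/\phi+\theta/\psi)$. For $t=\tau e$ this is the step of \cite{WB}. We call $x\in\mathcal F^0$ \emph{$\tau$-near} if $\|\tau e-\beta\|\le\frac{\sqrt3}2\tau$.

Short Newton steps spend $\Theta(\sqrt n)$ iterations on every halving of the gap. The \emph{splitting phase} in Algorithm~\ref{alg:phase} is faster while all slacks are large. It will divide $\mu$ by eight in $O((n/\mu)^{1/3})$ iterations. These costs form a geometric series whose sum down to $\mu\approx n^{-1/2}$ is $O(\sqrt n)$, and this removes the factor $\log n$.

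In the phase, coordinate $i$ of a point $\hat x$ is called \emph{$\nu$-central} if
\[
|\hat z_i|<1,\quad\hat\gamma_i\hat\phi_i\ge\nu,\quad
\hat\theta_i\hat\psi_i\ge\nu,\quad
\hat\gamma_i\hat\phi_i+\hat\theta_i\hat\psi_i\le3\nu.
\]
Each pass builds a point $x^k\in\mathcal A$, which may violate the bounds, and a point $\hat x^k$ with $\nu$-central coordinates, which may lie outside $\mathcal A$. The two agree on a working set $J$. The ratio test limits their accumulated disagreement on the complement $L$ of $J$.

We assume that the input $x^b$ has $z^b\ge0$. This is arranged by changing the signs of some variables, and exchanging the corresponding $\gamma_i$ and $\theta_i$, for the duration of the phase.

\begin{algorithm}[t]
\caption{Splitting phase}\label{alg:phase}
\textbf{Input:} $x^b\in\mathcal W(\mu,G)$ with $z^b\ge0$; numbers $\nu\in(0,1]$ and $\Lambda\ge2/\mu$; integers $T\ge1$ and $m\ge2$.

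Set $d=\phi^b$, $\rho_i=\Lambda\mu^2/d_i^2$, $R=\diag(\rho)$, $\delta=\Lambda/T$, $\Phi=Y=0\in\mathbb R^n$, and $J=\emptyset$. Factorize $H+R$.

\textbf{for} $k=1,\dots,T+m$ \textbf{do}
\begin{enumerate}
\item Find $z$ and $y=-(Hz+h)$ with
\[
\rho_i(1-z_i)+y_i=\rho_i\Phi_i+Y_i\qquad(i\in L),
\]
together with $\nu$-central $(\hat z_i,\hat\gamma_i,\hat\theta_i)$ for $i\in J$ such that $\hat z_i=z_i$ and $\hat y_i=y_i$ (Lemma~\ref{lem:small}).
\item For $i\in L$, let $\hat z_i\in(-1,1)$ solve
\[
\rho_i\hat z_i+\nu\hat z_i/(1-|\hat z_i|)=\rho_iz_i+y_i,
\]
and set $\hat\gamma_i=\frac{\nu}{1-\max\{\hat z_i,0\}}$, $\hat\theta_i=\frac{\nu}{1-\max\{-\hat z_i,0\}}$.
\item Let $\alpha_k$ be the largest $\alpha\in[0,1]$ with
\[
|Y_i+\alpha(\hat y_i-Y_i)|\le2\Lambda\rho_id_i\qquad(i\in L).
\]
For $i\in L$, set $\Phi_i\leftarrow\Phi_i+\alpha_k(\hat\phi_i-\Phi_i)$ and $Y_i\leftarrow Y_i+\alpha_k(\hat y_i-Y_i)$.
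\item If $\alpha_k<1$, move one $i\in L$ with $|Y_i|=2\Lambda\rho_id_i$ to $J$ and store $(H+R)^{-1}e_i$.
\item Set $x^k=(z,y+\hat\theta,\hat\theta)$ and $\hat x^k=(\hat z,\hat\gamma,\hat\theta)$.
\end{enumerate}
\textbf{return} $x^+=\dfrac{\bar x+\delta x^b}{1+\delta}$, where $\bar x=\dfrac{\sum_k\alpha_kx^k}{\sum_k\alpha_k}$.
\end{algorithm}

The left side of the equation in Step 2 increases from $-\infty$ to $\infty$, and its root is found from a quadratic equation. The resulting coordinate satisfies $\hat y_i=\nu\hat z_i/(1-|\hat z_i|)$. It is $\nu$-central because its two products are $\nu$ and $\nu(1+|\hat z_i|)$.

Algorithm~\ref{alg:main} is the complete method.

\begin{algorithm}[t]
\caption{Direct algorithm for \eqref{eq:QP}}\label{alg:main}
\textbf{if} $\log2n\le24$, set $\tau^2=\frac12\sqrt{n+1}$ and $x=x^0(\tau^2)$, and go to Stage III.

\textbf{otherwise}, set $x=x^0(\frac32)$ and $\mu_k=8^{-k}$, and let $K$ be the integer with $n^{1/6}/40<2^K\le n^{1/6}/20$.

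\emph{Stage I.} For $k=0,\dots,K-1$, apply Algorithm~\ref{alg:phase} to $x$ with
\begin{gather*}
\mu=\mu_k,\quad G=14n\mu_k,\quad\nu=\mu_k/6,\\
\Lambda=2^k\lceil3n^{1/3}\rceil,\quad T=16\Lambda,\quad m=5\Lambda,
\end{gather*}
and set $x\leftarrow(1-\mu_{k+1})x^++\mu_{k+1}x^0(\frac32)$.

\emph{Stage II.} Set $\tau^2=\mu_K$, $t^0=\beta$, and $\ell=\lceil9\sqrt n\rceil$. For $j=1,\dots,\ell$, take the step \eqref{eq:newton} with target $t^j=t^0+\frac j\ell(\tau e-t^0)$.

\emph{Stage III.} Until $\mathcal N$ iterations have been made in total, take the step \eqref{eq:newton} with target $\tau e$ and then set $\tau^2\leftarrow\tau^2\exp(-1/\sqrt n)$.

\textbf{return} $x$.
\end{algorithm}

\subsection{Convergence and worst-case analysis}
We start with the Newton steps. The first lemma is the standard estimate for Darvay's direction \cite{Darvay,WB}.

\begin{lemma}\label{lem:newton}
Let $x\in\mathcal F^0$, $t\ge\tau e>0$, and $\|t-\beta\|\le\xi\tau$ with $\xi<1$. The step \eqref{eq:newton} gives $x_+\in\mathcal F^0$ with
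\[
\beta_+\le t,\qquad\|t-\beta_+\|\le\big(1-\sqrt{1-\xi^2}\big)\tau.
\]
\end{lemma}
\begin{proof}
Write $\sqrt{s/v}\,\Delta v=t-\beta+q$ and $\sqrt{v/s}\,\Delta s=t-\beta-q$. By (F2), $\|q\|\le\|t-\beta\|\le\xi\tau$. Hence $\sqrt{s/v}\,v_+=t+q$ and $\sqrt{v/s}\,s_+=t-q$ are positive, and $\beta_+^2=t^2-q^2$. It follows that
\[
0\le t_j-\beta_{+,j}=\frac{q_j^2}{t_j+\beta_{+,j}}
\le\frac{q_j^2}{\tau(1+\sqrt{1-\xi^2})}.
\]
Summing over $j$ proves the bound.
\end{proof}

The error left by a step has one sign, so lowering the target partly cancels it. The triangle inequality used in \cite{WB} loses this effect. A similar saving is obtained from orthogonality for linear programs in \cite{RTV}.

\begin{lemma}\label{lem:short}
Consider a Box-QP of dimension at most $n$, where $n\ge2$. From a $\tau$-near point, the step with target $\tau e$ gives a point with gap at most $2n\tau^2$. This point is $\tau_+$-near whenever $\tau\exp(-\frac1{2\sqrt n})\le\tau_+\le\tau$.
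\end{lemma}
\begin{proof}
By Lemma~\ref{lem:newton}, $r=e-\beta_+/\tau$ satisfies $r\ge0$ and $\|r\|\le\frac12$. This gives the gap bound. Write $\tau_+=(1-\eta)\tau$. Since $e^\top r\ge\|r\|$,
\begin{align*}
\|\tau_+e-\beta_+\|^2/\tau^2&\le\|r\|^2-2\eta\|r\|+2n\eta^2\\
&\le2n\eta^2+\max\{0,\tfrac14-\eta\}.
\end{align*}
This is at most $\frac34(1-\eta)^2$ provided that
\[
2n\Big(\frac{\eta}{1-\eta}\Big)^2\le\frac34,\qquad
\Big(4n-\frac32\Big)\frac{\eta^2}{1-\eta}\le1.
\]
Put $a=1/(2\sqrt n)<0.36$. The first inequality holds because $\eta/(1-\eta)\le\exp(a)-1\le1.22a$. For the second, use $\eta^2/(1-\eta)\le2\cosh a-2\le a^2(1+a^2)$ and $(4n-\frac32)a^2=1-\frac32a^2$.
\end{proof}

We turn to Algorithm~\ref{alg:phase}. Put $B=2\Lambda^{3/2}\mu$. We have $\mu e\le d\le e\le\psi^b$, $\gamma_i^b\ge\mu/d_i$, and $\Lambda\mu\ge2$. Therefore
\begin{equation}\label{eq:rho}
\sqrt{\rho_i}\le B/4,\qquad1/\sqrt{\rho_i}\le B/8,\qquad\rho_i\le\Lambda\gamma_i^b.
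\end{equation}
In particular, $B^2\ge32$. Step 3 maintains
\begin{equation}\label{eq:state}
0\le\Phi_i\le2,\qquad|Y_i|\le2\Lambda\rho_id_i=B\sqrt{\rho_i}.
\end{equation}
The next lemma shows that Step 1 can always be carried out, at a cost bounded independently of the data.

\begin{lemma}\label{lem:small}
Let $p=\max\{|J|,2\}$. Step 1 can be executed with one solve with $H+R$ and $O(np+p^{7/2}\log(n\Lambda/\nu))$ further flops.
\end{lemma}
\begin{proof}
Let $S=(H+R)^{-1}$, whose columns in $J$ are stored. Put $r_i=\rho_i(1-\Phi_i)-Y_i-h_i$ on $L$ and $r_i=-h_i$ on $J$, and compute $Sr$. The equations on $L$ say that $((H+R)z)_L=r_L$. Their solutions are parametrized by $z_J$:
\[
z=Sr+S_{\cdot J}S_{JJ}^{-1}\big(z_J-(Sr)_J\big).
\]
The same equations give $y_L$, so we are done if $J=\emptyset$. Otherwise, $(Hz+h)_J=H'z_J+h'$ with
\[
H'=S_{JJ}^{-1}-R_{JJ},\qquad h'=-S_{JJ}^{-1}(Sr)_J.
\]
Since $S\preceq R^{-1}$, we have $H'\succeq0$. It remains to find a strictly feasible point with $\nu$-central coordinates for the Box-QP $(H',h')$.

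Let $\tau^2=2nB^2$ and start from
\begin{gather*}
z_J=-(H'+2\tau^2I)^{-1}h',\\
\gamma_J=\tau^2(e+z_J),\qquad\theta_J=\tau^2(e-z_J).
\end{gather*}
This point satisfies the stationarity equation of the small problem. The corresponding $z$ solves $(H+E)z=r$, where $E$ is diagonal with entries $\rho_i$ on $L$ and $2\tau^2$ on $J$. Thus $z^\top Ez\le r^\top z$, and Cauchy--Schwarz gives $z^\top Ez\le r^\top E^{-1}r$. By \eqref{eq:rho} and \eqref{eq:state}, every $r_i^2/E_{ii}$ is at most $(11B/8)^2\le2B^2$. Hence $\|z_J\|^2\le\frac12$.

Both products of coordinate $i\in J$ equal $\tau^2(1-z_i^2)$. Consequently $\|\tau e-\beta\|\le\sqrt2\,\tau\|z_J\|^2\le\tau/\sqrt2$, and the starting point is $\tau$-near.

By Lemma~\ref{lem:short}, $O(\sqrt p\log(n\Lambda/\nu))$ Newton steps of $O(p^3)$ flops each lower $\tau^2$ to $\frac32\nu$. Two steps with this final target give $\frac{\sqrt3}2\tau e\le\beta\le\tau e$, by Lemma~\ref{lem:newton}. All products then lie in $[\nu,\frac32\nu]$.
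\end{proof}

The following lemma is the core of both upper bounds.

\begin{lemma}\label{lem:phase}
Suppose that the input of Algorithm~\ref{alg:phase} satisfies
\begin{equation}\label{eq:budget}
6\Lambda G+12n\nu(T+m)\le m\Lambda^3\mu^2.
\end{equation}
Then $|J|\le m$ throughout, and the phase makes at most $T+2m$ iterations. Its output lies in $\mathcal F^0$ and satisfies
\[
v^+s^+\ge\Big(\frac{1-1/(2T)}{1+\delta}\Big)^2\nu e,\qquad
\gap(x^+)\le3n\nu+\delta G.
\]
\end{lemma}
\begin{proof}
\emph{An energy inequality.} In every pass, Steps 1 and 2 give
\begin{equation}\label{eq:PR}
\rho_i\phi_i+y_i=\rho_i\Phi_i+Y_i,\qquad
\rho_i\phi_i-y_i=\rho_i\hat\phi_i-\hat y_i
\end{equation}
for $i\in L$. Let $w=\sqrt\rho\,\Phi+Y/\sqrt\rho$. Define $\hat w$ in the same way from $(\hat\phi,\hat y)$, and $w'$ from an arbitrary fixed pair $(\phi',y')$. The identity $4ab=(a+b)^2-(a-b)^2$ and \eqref{eq:PR} give, for $i\in L$,
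\begin{multline*}
(\hat w_i-w_i')^2-(w_i-w_i')^2\\
=4(\hat\phi_i-\phi_i')(\hat y_i-y_i')-4(\phi_i-\phi_i')(y_i-y_i').
\end{multline*}
On $L$, Step 3 replaces $w_i$ by $(1-\alpha_k)w_i+\alpha_k\hat w_i$. On $J$, the right side vanishes and $w_i$ does not change. Use convexity of the square and sum over coordinates and passes. Since $w$ starts at zero, its final value satisfies
\begin{multline}\label{eq:energy}
\|w-w'\|^2-\|w'\|^2\le4\sum_k\alpha_k\big[(\hat\phi^k-\phi')^\top(\hat y^k-y')\\
-(\phi^k-\phi')^\top(y^k-y')\big].
\end{multline}
From here on, $w,\Phi,Y,J$ denote final values.

\emph{Size of $J$.} Take $(\phi',y')=(\phi^*,y^*)$. By (F2), the subtracted product in \eqref{eq:energy} is nonnegative, and the first product is
\[
(\hat v^k-v^*)^\top(\hat s^k-s^*)\le\gap(\hat x^k)\le3n\nu.
\]
With $a=\sqrt\rho\,\phi^*$ and $b=y^*/\sqrt\rho$, we have $w'=a+b$ and obtain
\begin{equation}\label{eq:wa}
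\|w-a\|^2\le\|a\|^2+2w^\top b+12n\nu(T+m).
\end{equation}
Applying (F2) to $x^b$ and $x^*$ gives
\begin{equation}\label{eq:cross}
(v^b)^\top s^*+(s^b)^\top v^*\le G.
\end{equation}
Since $0\le\phi^*\le2e$ and $\rho\le\Lambda\gamma^b$, we have $\|a\|^2\le2\Lambda(v^b)^\top s^*$. Moreover, $\|w\|_\infty\le\frac32B$ by \eqref{eq:rho} and \eqref{eq:state}, and
\[
\|b\|_1=\sum_i\frac{d_i|y_i^*|}{\mu\sqrt\Lambda}\le\frac{(s^b)^\top v^*}{\mu\sqrt\Lambda}.
\]
Thus $2w^\top b\le6\Lambda(s^b)^\top v^*$. By \eqref{eq:cross} and \eqref{eq:budget}, the right side of \eqref{eq:wa} is at most $m\Lambda^3\mu^2=mB^2/4$.

For $i\in J$, the value $Y_i$ was frozen at $\pm B\sqrt{\rho_i}$, so
\[
|w_i-a_i|\ge B-\sqrt{\rho_i}\,|\Phi_i-\phi_i^*|\ge B/2.
\]
Hence $|J|\le m$. There are $T+m$ solves in Step 1 and at most $m$ in Step 4. At most $m$ passes have $\alpha_k<1$, so $A:=\sum_k\alpha_k\ge T$.

\emph{Gap.} The points $x^k$ and $\hat x^k$ share the component $\hat\theta^k$. Taking $(\phi',y')=(0,0)$ in \eqref{eq:energy} therefore gives
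\[
\sum_k\alpha_k\gap(x^k)\le\sum_k\alpha_k\gap(\hat x^k)\le3n\nu A.
\]
All $x^k$ lie in $\mathcal A$, and so does $x^+$. By (F1), $\gap(x^+)\le3n\nu+\delta G$.

\emph{Positivity and products.} Solving \eqref{eq:PR} gives, in a pass with $i\in L$,
\[
\alpha_k(\hat y_i^k-y_i^k)=\alpha_k\rho_i(\hat\phi_i^k-\phi_i^k)
=\tfrac12(\rho_i\Delta\Phi_i+\Delta Y_i),
\]
where $\Delta$ is the change made in Step 3. For $i\in J$, all three expressions are zero. The right side telescopes over $k$.

Fix $i$. By Step 3, $\Phi_i=\sum_k\lambda_k\hat\phi_i^k$ and $Y_i=\sum_k\lambda_k\hat y_i^k$ for some $0\le\lambda_k\le\alpha_k$ with $\sum_k\lambda_k\le1$. Put $\omega_k=\alpha_k-\lambda_k/2$. Then $0\le\omega_k\le\alpha_k$ and $\sum_k\omega_k\ge A-\frac12$. The telescoped identities read
\[
A\bar\phi_i=\sum_k\omega_k\hat\phi_i^k-\frac{Y_i}{2\rho_i},\quad
A\bar y_i=\sum_k\omega_k\hat y_i^k-\frac{\rho_i\Phi_i}2.
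\]
We also have $A\bar\theta_i\ge\sum_k\omega_k\hat\theta_i^k$. Since $\bar\psi_i=2-\bar\phi_i$ and $\bar\gamma_i=\bar y_i+\bar\theta_i$,
\[
A\bar\psi_i\ge\sum_k\omega_k\hat\psi_i^k+\frac{Y_i}{2\rho_i},\quad
A\bar\gamma_i\ge\sum_k\omega_k\hat\gamma_i^k-\frac{\rho_i\Phi_i}2.
\]
By \eqref{eq:rho} and \eqref{eq:state}, the error terms satisfy
\[
|Y_i|/(2\rho_i)\le\Lambda\min\{\phi_i^b,\psi_i^b\},\qquad
\rho_i\Phi_i/2\le\Lambda\gamma_i^b.
\]
As $\Lambda/A\le\delta$, adding $\delta x^b$ absorbs them. For each $\chi\in\{\phi,\psi,\gamma,\theta\}$ we conclude that
\[
(1+\delta)\chi_i^+\ge\frac1A\sum_k\omega_k\hat\chi_i^k>0.
\]
Thus $x^+\in\mathcal F^0$, and (F3) gives the bound on the products.
\end{proof}

\begin{lemma}\label{lem:stages}
Let $\log2n>24$ and $\kappa=2^Kn^{-1/6}\in(\frac1{40},\frac1{20}]$. Stages I and II make at most $(79\kappa+9)\sqrt n+1$ iterations and end at a $\tau$-near point with $\tau^2=\kappa^{-3}n^{-1/2}$.
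\end{lemma}
\begin{proof}
Here $n>10^{10}$, so $K\ge1$. We show by induction that $x\in\mathcal W(\mu_k,14n\mu_k)$ after $k$ phases. This holds for $k=0$.

In phase $k$, we have $\Lambda\mu\ge3n^{1/3}4^{-k}\ge2$ and $\Lambda^3\mu\ge27n$. The left side of \eqref{eq:budget} is $126n\mu\Lambda$ and the right side is at least $135n\mu\Lambda$. Lemma~\ref{lem:phase}, with $\delta=\frac1{16}$ and $T\ge32$, gives
\[
v^+s^+\ge\big(\tfrac{63}{68}\big)^2\tfrac{\mu_k}6e\ge\mu_{k+1}e,\qquad
\gap(x^+)\le11n\mu_{k+1}.
\]
Mixing with $x^0(\frac32)$ preserves the bound on the products, by (F3). It makes every slack at least $\mu_{k+1}$ and, by (F1), adds at most $3n\mu_{k+1}$ to the gap. This completes the induction. A phase takes at most $26\Lambda$ iterations, so Stage I takes at most $26\cdot2^K\lceil3n^{1/3}\rceil\le79\kappa\sqrt n$.

In Stage II, $t^0\ge\tau e$, so $\|t^0-\tau e\|^2\le\|t^0\|^2-2n\tau^2\le12n\tau^2$. All targets are at least $\tau e$, and consecutive targets are within $0.4\tau$ of each other. Lemma~\ref{lem:newton} with $\xi=0.8$ shows inductively that $\|t^j-\beta\|\le0.4\tau$ after step $j$. Finally, $t^\ell=\tau e$ and $\tau^2=8^{-K}=\kappa^{-3}n^{-1/2}$.
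\end{proof}

\begin{theorem}\label{thm:main}
Let $n\ge2$ and $0<\epsilon\le1$. For every $H\succeq0$ and $\|h\|_\infty=1$, Algorithm~\ref{alg:main} makes exactly
\[
\mathcal N=\Big\lceil\sqrt n\Big(\log\frac1\epsilon+\min\{\log2n,24\}\Big)\Big\rceil+1
\]
iterations and returns a point satisfying \eqref{eq:stop}. Besides its linear system, an iteration takes $O(n^{7/4}\log n)$ flops in Stage I and $O(n)$ flops otherwise.
\end{theorem}
\begin{proof}
If Stage III starts at a $\tau$-near point and makes $j\ge1$ steps, Lemma~\ref{lem:short} gives
\begin{equation}\label{eq:decay}
\gap(x)\le2n\tau^2\exp\big(-(j-1)/\sqrt n\big),
\end{equation}
where $\tau$ is its initial value.

First let $\log2n\le24$. The entries of the initial $\beta/\tau$ are $\sqrt{1\pm a_i}$, with $a_i=|h_i|/\sqrt{n+1}\le1/\sqrt3$. We have
\[
(1-\sqrt{1-a_i})^2+(\sqrt{1+a_i}-1)^2\le\tfrac12a_i^2+\tfrac14a_i^2
\]
and $\sum_ia_i^2\le1$. The initial point is therefore $\tau$-near. With $j=\mathcal N$, \eqref{eq:decay} gives $\gap(x)\le\epsilon\tau^2$, which is \eqref{eq:stop}.

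Now let $\log2n>24$. By Lemma~\ref{lem:stages} and \eqref{eq:decay}, it suffices that $j-1\ge\sqrt n\log(4\kappa^{-3}/\epsilon)$. The iterations left for Stage III satisfy this if
\[
79\kappa+3\log(1/\kappa)+\log4+9+n^{-1/2}\le24.
\]
The convex function $79\kappa+3\log(1/\kappa)$ is below $13.1$ at both $\frac1{40}$ and $\frac1{20}$, so the inequality holds.

In Stage I, $m\le\sqrt n$ and $\log(n\Lambda/\nu)=O(\log n)$. Lemma~\ref{lem:small} gives the flop bound.
\end{proof}

\begin{remark}
By \eqref{eq:WBlow}, $\mathcal N<\mathcal N_{\rm WB}$ for all $n\ge2$ and $0<\epsilon\le1$. For fixed $\epsilon$, the ratio $\mathcal N_{\rm WB}/\mathcal N$ grows in proportion to $\log n$.
\end{remark}

\subsection{Worst-case analysis is optimal}
A \emph{solve-based algorithm} is given $n$, $\epsilon$, and $h$, and learns about $H$ only through queries. A query consists of any symmetric $M\succ0$ and any vector $r$, and the answer is $(H+M)^{-1}r$. Queries may be adaptive and all other computation is free. Algorithm~\ref{alg:main} and the algorithms of \cite{WB,PC} are of this kind, with diagonal $M$. Auxiliary symbols in this subsection are independent of those above.

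We shall answer each query while using up only four coordinates. The next lemma provides two vectors, each with large entries of both signs on these coordinates. This leaves many nonnegative vectors orthogonal to each of them.

\begin{lemma}\label{lem:spike}
Let $\bar M\succ0$, $\bar r\ne0$, $t>0$, $N=(I+t\bar M)^{-1}$, and $g=N\bar r$. Let $a,b,c,d$ be distinct indices with
\begin{equation}\label{eq:pivots}
\begin{gathered}
N_{aa},N_{bb}\le\tfrac12\le N_{cc},N_{dd},\\
|g_i|\le\|g\|/20,\qquad|N_{ij}|\le1/20
\end{gathered}
\end{equation}
for all distinct $i,j\in\{a,b,c,d\}$. Then there are vectors $\xi,\eta$ with $\xi+\bar M\eta=\bar r$, $\xi^\top\eta>0$, and
\begin{align*}
\xi_a\xi_b&<0,&\min\{|\xi_a|,|\xi_b|\}&\ge\|\xi\|/16,\\
\eta_c\eta_d&<0,&\min\{|\eta_c|,|\eta_d|\}&\ge\|\eta\|/16.
\end{align*}
\end{lemma}
\begin{proof}
Scale $\bar r$ so that $\|g\|=1$. Let $w=\pm\frac12(e_a-e_b+e_c-e_d)$, with the sign chosen so that $g^\top(I-2N)w\ge0$. Set
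\[
\xi=g+(I-N)w,\qquad\eta=t(g-Nw).
\]
Since $t\bar MN=I-N$, we have $\xi+\bar M\eta=\bar r$. Since $0\prec N\prec I$, we have $\|\xi\|,\|\eta/t\|\le2$ and
\[
\xi^\top\eta/t=1+g^\top(I-2N)w-w^\top N(I-N)w\ge\tfrac34.
\]
For $i\in\{a,b\}$, the term $(1-N_{ii})w_i$ of $\xi_i$ has modulus at least $\frac14$. The other terms contribute at most $\frac1{20}+\frac3{40}=\frac18$. Thus $\xi_i$ has the sign of $w_i$ and modulus at least $\frac18$. The same argument applies to $\eta_i/t$ and its term $-N_{ii}w_i$ for $i\in\{c,d\}$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$ and $0<\epsilon\le1$. Suppose that, for every $H\succ0$ and $\|h\|_\infty=1$, a deterministic solve-based algorithm makes at most $T$ queries and returns $z\in[-1,1]^n$ with $f(z)-f^*\le\frac12\epsilon\sqrt{n+1}$. Then
\[
T\ge2^{-21}\min\{n,\ \sqrt n\log(1+1/\epsilon)\}.
\]
The least possible $T$ is therefore $\Theta(\min\{n,\sqrt n\log(1+1/\epsilon)\})$.
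\end{theorem}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main} and the fact that $n$ queries determine $H$.

At least one query is needed. Otherwise, $H=\varrho I$ with $\varrho\to\infty$ forces the output $z=0$, which fails for $h=-e$ and small $\varrho$. This settles $n<2^{19}$. Let $m=\lfloor n/2\rfloor\ge2^{18}$. We may assume that $T\le2^{-18}m$ and that exactly $T$ queries are made. Put
\[
\omega=1+2^{19}/\sqrt m,\qquad C=32\omega^T,\qquad h=-\sum_{i>m}e_i.
\]

\emph{The family of Hessians.} After $k$ queries we keep an index set $\mathcal I_k\ni0$, matrices $P_k,Q_k$ with $n$ rows and with columns indexed by $\mathcal I_k$, and a matrix $H_k\succeq0$. They satisfy
\begin{equation}\label{eq:inv}
Q_k^\top P_k=I,\qquad\ker H_k=\ran P_k.
\end{equation}
By \eqref{eq:inv}, every matrix in
\[
\mathcal H_k=\{H_k+Q_kGQ_k^\top:G\succ0\}
\]
is positive definite. All of them will be consistent with the first $k$ answers.

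Initially $\mathcal I_0=\{0,\dots,m\}$. Define $\zeta=Q_0^\top z$ by
\[
\zeta_0=\frac1{n-m}\sum_{i>m}z_i,\qquad
\zeta_j=C(\zeta_0-z_j)\quad(1\le j\le m).
\]
Let $P_0\zeta$ have entries $\zeta_0-\zeta_j/C$ for $j\le m$ and $\zeta_0$ elsewhere. Let $H_0$ be the orthogonal projector onto $(\ran P_0)^\perp$. Then \eqref{eq:inv} holds.

\emph{Answering query $k$.} Given $(M,r)$, put $Z=(H_{k-1}+M)^{-1}$ and
\[
\bar M=Q_{k-1}^\top ZQ_{k-1}\succ0,\qquad\bar r=Q_{k-1}^\top Zr.
\]
If $\xi+\bar M\eta=\bar r$, then $z=Z(r-Q_{k-1}\eta)$ has $Q_{k-1}^\top z=\xi$. It is thus the correct answer for every member of $\mathcal H_{k-1}$ with $G\xi=\eta$. We give this answer, taking $\xi,\eta$ from Lemma~\ref{lem:spike} with \emph{pivots} $a,b,c,d\in\mathcal I_{k-1}\setminus\{0\}$ selected below. If $\bar r=0$, the answer $Zr$ is correct for the whole family. In that case we give it and carry out the rest of the construction with $\bar r$ replaced by $e$.

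Let $\mathcal I_k=\mathcal I_{k-1}\setminus\{a,b,c,d\}$. For $j\in\mathcal I_k$, choose $p_{kj}\ge0$ so that $e_j+p_{kj}e_c$ or $e_j+p_{kj}e_d$ is orthogonal to $\eta$. Make this vector column $j$ of a matrix $P_k'$. Define $q_{kj}$ and $Q_k'$ likewise from $a,b$, and $\xi$. Lemma~\ref{lem:spike} gives
\begin{equation}\label{eq:pq}
\sum_jp_{kj}^2\le256,\qquad\sum_jq_{kj}^2\le256.
\end{equation}
Also $(Q_k')^\top P_k'=I$, because the four pivots are distinct.

Let $\Pi$ be the orthogonal projector onto $(\ran P_k'+\mathbb R\xi)^\perp$, and let $G_k=\Pi+\eta\eta^\top/(\xi^\top\eta)$. Then $G_k\succeq0$, $G_k\xi=\eta$, and $\ker G_k=\ran P_k'$. Set
\begin{gather*}
H_k=H_{k-1}+Q_{k-1}G_kQ_{k-1}^\top,\\
P_k=P_{k-1}P_k',\qquad Q_k=Q_{k-1}Q_k'.
\end{gather*}
This preserves \eqref{eq:inv}. For $G'\succ0$, the matrix $G_k+Q_k'G'(Q_k')^\top$ is positive definite and maps $\xi$ to $\eta$. Hence $\mathcal H_k\subseteq\mathcal H_{k-1}$, and $\mathcal H_k$ is consistent with the new answer.

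\emph{Selecting the pivots.} Each diagonal entry of $(I+t\bar M)^{-1}$ decreases strictly from $1$ to $0$ with $t$, and equals $\frac12$ at some $t_j$. Take for $t$ a median of the $t_j$ with $j\in\mathcal I_{k-1}\setminus\{0\}$. For each pivot, at least $m/2-2T$ indices then satisfy the first line of \eqref{eq:pivots}.

Put $\pi_{lj}=\max\{p_{lj},q_{lj}\}$, so that $\sum_j\pi_{lj}^2\le512$. We choose the pivots one after another and exclude an index $j$ in the following cases:
\begin{itemize}
\item $|g_j|>\|g\|/20$. This excludes at most $400$ indices.
\item $j=i$ or $|N_{ij}|>1/20$ for a pivot $i$ already chosen for this query. The rows of $N$ have norm at most one, so this excludes at most $1203$ indices.
\item $\pi_{lj}>\frac18$ for some $l<k$. This excludes at most $2^{15}T\le m/8$ indices.
\end{itemize}
At least $m/4$ indices remain each time. To show that a good sequence of choices exists, draw each pivot uniformly among them.

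For $l>k$, let $A_{kl}\le\frac18$ be the largest $\pi_{kj}$ over the four pivots $j$ of query $l$. Conditionally on all choices before query $l$,
\[
\mathbb E A_{kl}^2\le4\cdot\tfrac4m\cdot512=2^{13}/m,\qquad
\mathbb EA_{kl}\le91/\sqrt m.
\]
Let $\Sigma_k=\sum_{l>k}\omega^{k-l}A_{kl}$ and $\lambda=4\log m$. For $0\le\alpha\le\frac18$, the exponential series gives $\exp(\lambda\alpha)\le1+\lambda\alpha+64\sqrt m\,\alpha^2$. Apply this with $\alpha=\omega^{k-l}A_{kl}$ and condition successively. Since $\sum_{j\ge1}\omega^{-j}=2^{-19}\sqrt m$,
\[
\log\mathbb E\exp(\lambda\Sigma_k)
\le\sum_{l>k}\omega^{k-l}\,\frac{91\lambda+2^{19}}{\sqrt m}\le1+\frac\lambda4.
\]
Markov's inequality yields $\Pr(\Sigma_k>\frac12)<3/m$. As $3T<m$, some sequence of pivots has $\Sigma_k\le\frac12$ for all $k$. Fix such a sequence.

\emph{Two nonnegative vectors.} Let $u=P_1'\cdots P_T'e_0$ and $u'=Q_1'\cdots Q_T'e_0$. Both are nonnegative, both vanish outside $0$ and the pivots, and $u_0=u_0'=1$. Let $U_k$ be the sum of the entries of $u$ on the pivots of query $k$. The form of $P_k'$ and \eqref{eq:pq} give
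\[
U_k=\sum_{j\in\mathcal I_k}p_{kj}u_j\le16+\sum_{l>k}A_{kl}U_l.
\]
Backward induction, using $\Sigma_k\le\frac12$, gives $U_k\le32\omega^{T-k}$. The same holds for $u'$. Therefore $u_j\le C$ for all $j$, and
\begin{equation}\label{eq:X}
X:=C\sum_{j=1}^mu_j'\le2^{10}\omega^T\frac{\omega^T-1}{\omega-1}\le\sqrt m(\omega^{2T}-1).
\end{equation}

\emph{Conclusion.} The algorithm returns the same $z$ for all Hessians $H_T+\varrho Q_TQ_T^\top$ with $\varrho>0$. Since $f^*\le0$, letting $\varrho\to\infty$ shows that $Q_T^\top z=0$. Entry $0$ of this equation is $(u')^\top\zeta=0$, where $\zeta=Q_0^\top z$. In other words,
\[
(1+X)\zeta_0=C\sum_{j=1}^mu_j'z_j\le X.
\]
For every $\varrho$ we thus have $f(z)\ge h^\top z\ge-(n-m)X/(1+X)$.

On the other hand, $z^\circ=P_Te_0=P_0u$ lies in $[0,1]^n$, and \eqref{eq:inv} gives $f(z^\circ)=\varrho/2-(n-m)$. Letting $\varrho\to0$, we obtain
\[
\frac{n-m}{1+X}\le\frac12\epsilon\sqrt{n+1}.
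\]
Hence $1+X\ge n/(\epsilon\sqrt{n+1})\ge1+\sqrt m/\epsilon$. By \eqref{eq:X}, $\omega^{2T}\ge1+1/\epsilon$, so $T\ge2^{-20}\sqrt m\log(1+1/\epsilon)$. The claim follows from $m\ge n/4$.
\end{proof}

\subsection{Execution-time certificate}
On a processor with a fixed flop rate, a data-independent flop bound certifies the execution time. By Theorem~\ref{thm:main}, Algorithm~\ref{alg:main} needs at most $\mathcal N(\frac13n^3+\frac52n^2+o(n^2))$ flops. The cost per iteration has the same two leading terms as in \cite{WB}.

For dense $H$, reusing a factorization is much cheaper than computing one. A single long phase makes more solves than Algorithm~\ref{alg:main}, but all of them have the same matrix.

\begin{theorem}\label{thm:flops}
Let $n\ge2$ and $0<\epsilon\le1$. Apply Algorithm~\ref{alg:phase} once to $x^0(\frac32)$, with $\mu=1$, $G=3n$, and
\[
\Lambda=7n^{3/14},\quad m=\lceil n^{4/7}\rceil,\quad
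T=\Big\lceil\frac{12\sqrt n\Lambda}\epsilon\Big\rceil,\quad\nu=\frac\Lambda T.
\]
For every $H\succeq0$ and $\|h\|_\infty=1$, the output satisfies \eqref{eq:stop}. Apart from the working-set problems of dimension at most $m$, only $H+\Lambda I$ is factorized. The total number of flops is at most
\[
\tfrac13n^3+O\big(n^{19/7}\epsilon^{-1}\log(n/\epsilon)\big).
\]
For fixed $\epsilon$, this is $1+o(1)$ times the cost of one Cholesky factorization.
\end{theorem}
\begin{proof}
Here $d=e$, so $R=\Lambda I$. Since $m\le T$, the left side of \eqref{eq:budget} is at most $18n\Lambda+24n\Lambda$, while the right side is at least $49n\Lambda$. Lemma~\ref{lem:phase} applies with $\nu=\delta\le\epsilon/(12\sqrt n)$. It gives $x^+\in\mathcal F^0$ and $\gap(x^+)\le6n\delta\le\frac12\epsilon\sqrt n$.

The factorization takes $\frac13n^3+O(n^2)$ flops. It is followed by at most $3T=O(n^{5/7}/\epsilon)$ iterations. Since $m^{7/2}=O(n^2)$, Lemma~\ref{lem:small} bounds the cost of each by $O(n^2\log(n/\epsilon))$.
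\end{proof}

\section{Numerical example}
The AFTI-16 aircraft example in \cite{WB} has two inputs, horizons $5$, $10$, $15$, and $20$, and tolerance $\epsilon=10^{-6}$. Table~\ref{tab} evaluates \eqref{eq:WB} and \eqref{eq:N} for these settings. The entries are certified counts obtained from the formulas; no timing experiment was run. At these sizes Algorithm~\ref{alg:main} consists of Stage III alone. It uses the initial point and the Newton step of \cite{WB}, and only the update of $\tau$ differs.

\begin{table}[ht]
\caption{Certified iteration counts for $\epsilon=10^{-6}$}\label{tab}
\centering
\begin{tabular}{lrrrr}
\toprule
Dimension $n$&10&20&30&40\\\midrule
Wu and Braatz \cite{WB}&96&139&173&202\\
Algorithm~\ref{alg:main}&55&80&100&117\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
For the Box-QP of input-constrained MPC, the best data-independent number of linear solves is $\Theta(\min\{n,\sqrt n\log(1+1/\epsilon)\})$. The factor $\log n$ in earlier certificates can be removed, and deterministic solve-based algorithms admit no further gain in order. At constant tolerance, the whole problem can also be solved for asymptotically the cost of one Cholesky factorization.

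The constants have not been optimized. Stage I is used only when $n>\frac12\exp(24)$, and the remainder in Theorem~\ref{thm:flops} is negligible only when $n$ is very large relative to $1/\epsilon$. Making the splitting phase useful at embedded sizes, analyzing it in finite precision, and extending Theorem~\ref{thm:lower} to randomized algorithms remain open.

\end{document}
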